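# Over-parameterization by Depth in ResNet: The Exact Threshold and a Phase Transition

Claude

*Autonomous unpublished manuscript*

#### Abstract

Convergence proofs for ResNet usually take their over-parameterization from the width $m$ and treat the depth $L$ as a cost. Zhang et al. (2019) proved convergence for branch scales $\tau\le 1/\Omega(\sqrt L\log m)$ and asked for the sharp dependence on depth. We determine this dependence for lazy training on random inputs, for the same network and for every polynomial relation between $m$ and $L$. Up to a factor $L^{o(1)}$, the number of samples that can be fitted is
$$m\cdot\inf_{0\le q<1}\big(mL^{1-\xi(q)}\big)^{1/(1-q)},$$
where $\xi$ is the moment exponent of a Brownian motion staying above a random wall. Below this threshold, gradient descent fits arbitrary labels at an inverse-polynomial linear rate. Above it, the rank of the tangent kernel is a vanishing fraction of the sample size. For nearly orthogonal inputs the threshold is the full parameter count $m^2L$, even when $L$ is an arbitrarily large power of $m$. In general there is a phase transition: the parameter count is attained exactly when $m\ge L^{\gamma-1-o(1)}$, where $\gamma=\xi'(0+)$ diverges as the inputs become aligned.

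## 1 Introduction

Residual networks (He et al., 2016) can be trained with over a thousand layers and a few dozen channels. Such a network has many parameters because it is deep. Most optimization theory instead relies on having a single very large layer.

Consider the residual block
$$h_l=\phi(h_{l-1}+\tau W_lh_{l-1}),\tag{1}$$
where $\phi$ is the ReLU. Zhang et al. (2019) showed that gradient descent fits $n$ samples for all $\tau\le1/\Omega(\sqrt L\log m)$. At the top of this range they require width of order $n^{24}L^7$, reduced to $n^8L^7$ in a later version. They left the sharp dependence on depth open. Even a depth-independent bound would not settle this, since counting parameters only forces $m\ge\sqrt{n/L}$. This leads to the question

"How much width can depth replace in a randomly initialized ResNet?"

We answer it for random inputs and a centered, rescaled output, the lazy setting of Chizat et al. (2019). Our contributions are the following.

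- We find the exact exponent of the largest sample size for which the tangent kernel is invertible. Below it, gradient descent converges in polynomially many steps.
  - For nearly orthogonal inputs, width $\sqrt{n/L}$ suffices up to an arbitrarily small power of $L$. This matches the parameter count.
- We prove the matching converse. For correlated inputs the threshold can be polynomially smaller than the parameter count, and we locate the shape $m=L^{\gamma-1}$ at which this begins.

Both results come from the position of the ReLU in (1), after the addition. Along the depth, each neuron is a reflected random walk, and it switches off only at running minima. A layer adds rank to the tangent kernel only where neurons switch off. The walks of different samples share a common part, which acts as a random wall. Some locations are therefore used by many samples and others by none. The threshold is a large-deviation count of the usable locations.

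### 1.1 Related works

Allen-Zhu et al. (2019), Du et al. (2019) and Zhang et al. (2019) prove convergence for ResNets of width polynomial in $n$. They allow worst-case separated data and an unscaled output, so our theorems do not contain theirs. Our forward estimates use the logarithmic martingale argument of Zhang et al. (2019). Their inequality (59) is the starting point of our random-walk description.

For feedforward ReLU networks, Nguyen et al. (2021) and Karhadkar et al. (2024) bound the smallest kernel eigenvalue when one layer has at least about $n$ neurons. Montanari and Zhong (2022) reach the parameter count for two layers, up to logarithms. The closest result is that of Bombari et al. (2022), who do so for smooth networks of fixed depth. They also use random inputs, and their convergence theorem also centers and enlarges the output. All these bounds need one layer with at least $n$ parameters. Here each layer may have $n^{0.01}$ parameters.

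Lu et al. (2020), Lee et al. (2022) and Chaintron et al. (2026) study large-depth training limits with other blocks or initializations. Vardi et al. (2022) and Yang and Yang (2026) construct narrow networks that memorize discrete labels. Grigsby et al. (2023) study the loss of Jacobian rank caused by hidden symmetries. The random-wall problem was studied by Mallein and Miłoś (2018).

### 1.2 Paper Organization

Section 2 fixes the model, and Section 3 states the threshold. Section 4 gives the key lemmas and derives the eigenvalue bound. Section 5 concludes. The appendices contain the remaining proofs.

## 2 Preliminaries

We use the network of Zhang et al. (2019) with one output:

- $h_0=\phi(Ax)$, where $A\in\mathbb R^{m\times p}$;
- $h_l=\phi(g_l)$ and $g_l=M_lh_{l-1}$ for $1\le l\le L$, where $M_l=I+\tau W_l$ for $l<L$ and $M_L=W_L$;
- $f(W;x)=b^Th_L$.

Initially the entries of $A$ and $W_l\in\mathbb R^{m\times m}$ are $\mathcal N(0,2/m)$, those of $b$ are $\mathcal N(0,2)$, and all are independent. Only $W=(W_1,\dots,W_L)$ is trained. Parameter distances are Frobenius distances.

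Limits are taken as $L\to\infty$, and $\ell=\log L$. We write $X\lesssim Y$ for $X\le L^{o(1)}Y$, where the $o(1)$ is deterministic and uniform in all indices. We write $X\approx Y$ if both $X\lesssim Y$ and $Y\lesssim X$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $L$.

**Assumption 1.** For fixed $\beta,\nu,C_0>0$,
$$m=L^{\beta+o(1)},\qquad n=L^{\nu+o(1)},\qquad L^{-C_0}\le\tau\le\frac{C_0}{\sqrt L\log m}.$$

**Assumption 2.** The inputs $x_1,\dots,x_n$ are i.i.d. unit vectors, independent of the weights. For a fixed $\theta\in(0,\pi/2]$, two independent inputs satisfy $|\langle x,x'\rangle-\cos\theta|\le1/\ell$ w.o.p.

The uniform distribution on the sphere in dimension $p\ge\ell^4$ has $\theta=\pi/2$. Appending a constant coordinate and normalizing gives every other $\theta$.

For labels $y_i\in[-1,1]$ and an output scale $\alpha$, gradient descent is run on
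$$F(W)=\frac12\sum_{i=1}^n\Big(\alpha\big(f(W;x_i)-f(W^{(0)};x_i)\big)-y_i\Big)^2.$$
Let $\mathbf J$ be the $n\times m^2L$ matrix with rows $\nabla_Wf(W^{(0)};x_i)$. The tangent kernel is $\mathbf J\mathbf J^T$.

Unless stated otherwise, all quantities are evaluated at initialization. Put $D_l=\operatorname{diag}(\mathbf 1\{g_l\ge0\})$ and $u_l=\partial f/\partial h_l$. A *site* is a pair $s=(l,j)$ with $1\le l<L$ and $j\in[m]$. It is *off* for $x$ if $g_{l,j}<0$. Its *lifetime* $r_s$ is the least $r\ge1$ such that the site $(l+r,j)$ is off, or $\infty$ if there is none.

## 3 The Threshold for Learning ResNet

The correlation of the first-layer features is (Cho and Saul, 2009)
$$\rho=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi}\in[1/\pi,1).$$
For independent Brownian motions $Z,B$, put $S=\sqrt\rho\,Z+\sqrt{1-\rho}\,B$ and
$$P_R=\mathbb P\big(S_t>-1\text{ for all }t\le R\mid Z\big).$$

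**Proposition 1.** For $q\in[0,1]$ the limit $\xi(q)=-\lim_{R\to\infty}\log\mathbb E[P_R^q]/\log R$ exists. It is continuous, concave and nondecreasing, with $\xi(0)=0$ and $\xi(1)=1/2$. Its slope $\gamma=\xi'(0+)$ satisfies
$$\max\Big\{\frac12,\frac{\rho}{16\pi(1-\rho)}\Big\}\le\gamma\le\frac1{2(1-\rho)}.\tag{2}$$

The proof is in Appendix C. Define
$$\kappa(\beta)=\inf_{0\le q<1}\frac{1+\beta-\xi(q)}{1-q},\qquad \nu^*=\beta+\kappa(\beta).\tag{3}$$
The function $\kappa$ is finite and concave on $(0,\infty)$, hence continuous.

**Theorem 1.** Suppose Assumptions 1 and 2 hold and $\nu<\nu^*$. There is a constant $C$ such that the following hold with probability $1-o(1)$.

1. $\lambda_{\min}(\mathbf J\mathbf J^T)\gtrsim\tau^4/n$.
2. For all labels and all $\alpha\ge L^C$, gradient descent with step size $\eta=1/(C\alpha^2nm)$ stays within distance $\alpha^{-2/3}$ of $W^{(0)}$. For every $\varepsilon\in(0,1)$, it reaches $F\le\varepsilon$ within $L^{o(1)}n^2m\tau^{-4}\log(n/\varepsilon)$ steps.

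*Proof.* Part 1 is proved in Section 4.3 and part 2 in Appendix E. ∎

The exponent $\nu^*$ cannot be increased.

**Theorem 2.** Suppose Assumptions 1 and 2 hold and $\nu>\nu^*$. Let the labels be uniform random signs, independent of each other and of everything else. There are $c,C>0$ such that the following hold with probability $1-o(1)$.

1. $\operatorname{rank}\mathbf J\le nL^{-c}$.
2. For all $\alpha\ge L^C$, every $W$ within distance $\alpha^{-2/3}$ of $W^{(0)}$ has $F(W)\ge(1-o(1))F(W^{(0)})$.

*Proof.* See Appendix F. ∎

The parameter count $m^2L$ has exponent $2\beta+1$.

**Corollary 1.** We have $\nu^*=2\beta+1$ if and only if $\beta\ge\gamma-1$. If $\theta\ge2\pi/5$, this holds for every $\beta>0$.

**Corollary 2.** We always have $2\beta+\frac12\le\nu^*\le 2\beta+1$. For each $\beta$, the upper bound is strict when $\theta$ is small enough.

*Proof of both corollaries.* The quotient in (3) equals $1+\beta$ at $q=0$. It is smaller at $q$ exactly when $\xi(q)>(1+\beta)q$. By concavity, such a $q$ exists exactly when $\gamma>1+\beta$. If $\theta\ge2\pi/5$, then $\rho<1/2$, so (2) gives $\gamma<1$. As $\theta\to0$, (2) gives $\gamma=\Theta(\theta^{-2})$. Finally, $\xi\le1/2$ gives $\kappa\ge\beta+1/2$. ∎

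Thus depth always multiplies the capacity $m^2$ of one layer by at least about $\sqrt L$. Within Assumption 1, the scale $\tau$ enters the running time but does not change the threshold.

## 4 Proof Roadmap and Key Steps

### 4.1 Proof Roadmap and Main Challenges

We bound the distance from each row of $\mathbf J$ to the span of the others, as in Rudelson and Vershynin (2008). There are three obstacles.

First, gradients of adjacent layers nearly coincide. We remove this redundancy by an exact change of coordinates, which leaves sparse features attached to off sites.

Second, the probability of being off varies by powers of $L$ from site to site. We select sites at which this probability follows a prescribed power law at all scales.

Third, each feature depends on all later layers, and we cannot compute its covariances to the accuracy $1/n$. Instead we construct a test vector whose covariances we can bound. It only needs a weak correlation with the true feature.

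### 4.2 Key Steps

**New rank comes from off sites.** For $1\le l<L$ define
$$\Psi_l(x)=M_{l+1}^T\,\nabla_{M_{l+1}}f-(\nabla_{M_l}f)\,M_l^T.$$
This matrix vanishes for linear networks, and its diagonal vanishes for ReLU networks. These facts underlie the conservation laws of Arora et al. (2018) and Du et al. (2018). We use its other entries.

**Lemma 1.** Almost surely, $\nabla_Wf\mapsto(\Psi_1,\dots,\Psi_{L-1},\nabla_{W_L}f)$ is an invertible linear map that does not depend on $x$. Moreover,
$$\Psi_l=(I-D_l)u_lg_l^T-u_lg_l^T(I-D_l).\tag{4}$$
Thus $(\Psi_l)_{jk}=u_{l,j}h_{l,k}$ if $(l,j)$ is off. Otherwise $(\Psi_l)_{jk}=-u_{l,j}g_{l,k}\mathbf 1\{(l,k)\text{ is off}\}$.

*Proof.* Back-propagation gives $\nabla_{M_l}f=D_lu_lh_{l-1}^T$ and $u_l=M_{l+1}^TD_{l+1}u_{l+1}$. Hence $\Psi_l=u_lg_l^TD_l-D_lu_lg_l^T$, which is (4). Each $M_l$ is almost surely invertible, so the gradients can be recovered from the top layer downward. ∎

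**Off sites are running minima.** Let $\omega_{t,j}$ be row $j$ of $\sqrt{m/2}\,W_t$. Let $\bar e$ be the unit vector along $\mathbb E_xh_0(x)$. Let $z(x)$ be the unit vector along the part of $h_0(x)$ orthogonal to $\bar e$. In degenerate cases, make any choice that keeps them orthonormal. Define
$$Z_{l,j}=\sum_{t\le l}\langle\omega_{t,j},\bar e\rangle,\qquad B_{l,j}=\sum_{t\le l}\langle\omega_{t,j},z(x)\rangle,\qquad S=\sqrt\rho\,Z+\sqrt{1-\rho}\,B.$$
Given $(A,x)$, the walks $Z_{\cdot,j}$ and $B_{\cdot,j}$ are independent standard Gaussian walks. The common walks $Z$ are functions of the weights. They are independent of $A$ and the inputs.

Let $E_s^\pm(r)$ be the event that
$$S_{t,j}-S_{l,j}>\mp\ell^{-1/4}\sqrt{|t-l|}\quad\text{for all }t\ne l\text{ with }0\le t<\min\{l+r,L\}.$$

**Lemma 2.** W.o.p., for all sites $s=(l,j)$ and all $1\le r\le\infty$,
$$E_s^-(r)\text{ and }h_{0,j}=0\ \Longrightarrow\ s\text{ is off and }r_s\ge r\ \Longrightarrow\ E_s^+(r).$$

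The proof is in Appendix B.

**Many sites follow a power law.** For a single pair of Gaussian walks $Z,B$, put
$$p^\pm(r)=\mathbb P\big(S_t>\mp\ell^{-1/4}\sqrt t\text{ for all integers }1\le t<r\mid Z\big).$$
Given a sequence $\delta_L\to0$, call a walk $Z$ with $R<L$ steps *$a$-regular* if
$$L^{-\delta_L}r^{-a}\le p^-(r)\le p^+(r)\le L^{\delta_L}r^{-a}\qquad(1\le r\le R+1).$$

**Lemma 3.** For fixed $q\in[0,1]$, we have $\mathbb E[p^+(r)^q]\lesssim r^{-\xi(q)}$ uniformly in $r\le L$. For each $\beta'>0$, one can choose $\delta_L\to0$ so that walks with $L^{1-o(1)}$ steps satisfy:

1. $\mathbb P(\gamma\text{-regular})\approx1$;
2. if $\gamma>1+\beta'$, then $\mathbb P(\kappa(\beta')\text{-regular})\approx L^{\kappa(\beta')-1-\beta'}$.

The proof is in Appendix C.

**Test vectors.** Fix $0<\beta'<\beta$. Form $G=\lfloor m/m'\rfloor$ disjoint groups of $m'=\lceil L^{\beta'}\rceil$ neurons, and put $N=L^{\kappa(\beta')}$.

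**Lemma 4.** For each group $\mathcal J$ there is a set of coordinates of $(\Psi_1,\dots,\Psi_{L-2})$, determined by the weights, with the following property. Let $\psi_{\mathcal J}(x)$ be the restriction to these coordinates. There are a deterministic $H\ge\tau$ and vectors $\zeta_{\mathcal J}(x)$, determined by the weights and $x$, such that:

1. W.o.p., at least $GL^{-o(1)}$ groups satisfy
$$\|\zeta_{\mathcal J}\|\lesssim1,\qquad\|\psi_{\mathcal J}\|\lesssim H,\qquad\langle\zeta_{\mathcal J},\psi_{\mathcal J}\rangle\gtrsim H/\sqrt G.$$
2. For fixed $K$, any $K$ distinct groups, and independent inputs $x,x'$,
$$\mathbb E\prod_{\mathcal J}\langle\zeta_{\mathcal J}(x),\zeta_{\mathcal J}(x')\rangle^2\lesssim(m'N)^{-K}.$$

The proof is in Appendix D. Each group has about $N$ regular sites, and each site supplies about $m'$ directions.

### 4.3 Proof of the Eigenvalue Bound in Theorem 1

Choose $\beta'$ so close to $\beta$ that
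$$\nu+6(\beta-\beta')<\beta'+\kappa(\beta').\tag{5}$$
Let $\Pi_{\mathcal J}$ project onto the span of $\psi_{\mathcal J}(x_2),\dots,\psi_{\mathcal J}(x_n)$. For $K$ distinct groups, put $\zeta=\bigotimes\zeta_{\mathcal J}$ and $\Pi=\bigotimes\Pi_{\mathcal J}$. The projection $\Pi$ does not depend on $x_1$ and has rank at most $n^K$. Cauchy–Schwarz for the trace inner product gives
$$\mathbb E_{x_1}\|\Pi\zeta(x_1)\|^2=\operatorname{tr}\big(\Pi\,\mathbb E_x\zeta\zeta^T\big)\le n^{K/2}\big(\mathbb E_{x,x'}\langle\zeta(x),\zeta(x')\rangle^2\big)^{1/2}.$$
Average over the remaining randomness and apply Lemma 4(2). By Markov's inequality and a union bound,
$$\mathbb P\big(\|\Pi_{\mathcal J}\zeta_{\mathcal J}(x_1)\|>1/G\text{ for at least }K\text{ groups}\big)\lesssim\Big(\frac{G^6n}{m'N}\Big)^{K/2}.$$
By (5), this is $o(1/n)$ for a large constant $K$.

Since $G$ is a positive power of $L$, with probability $1-o(1/n)$ some group satisfies both Lemma 4(1) and $\|\Pi_{\mathcal J}\zeta_{\mathcal J}\|\le1/G$. For that group,
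$$\langle(I-\Pi_{\mathcal J})\zeta_{\mathcal J},\psi_{\mathcal J}\rangle\ge\langle\zeta_{\mathcal J},\psi_{\mathcal J}\rangle-\|\psi_{\mathcal J}\|/G\gtrsim\tau/\sqrt G.$$
Hence $\|(I-\Pi_{\mathcal J})\psi_{\mathcal J}(x_1)\|\gtrsim\tau/\sqrt G$.

The map $\nabla_Wf\mapsto\psi_{\mathcal J}$ has norm $O(1/\tau)$, because $\|M_l\|\le2$ w.o.p. for $l<L$. Therefore the distance $d_1$ from the first row of $\mathbf J$ to the span of the others satisfies $d_1\gtrsim\tau^2/\sqrt G$. A union bound gives the same for every row. Thus
$$\lambda_{\min}(\mathbf J\mathbf J^T)^{-1}\le\operatorname{tr}\big[(\mathbf J\mathbf J^T)^{-1}\big]=\sum_id_i^{-2}\lesssim nG/\tau^4.$$
Finally, $G=L^{\beta-\beta'+o(1)}$, and $\beta'$ can be arbitrarily close to $\beta$. ∎

## 5 Conclusion

In the lazy regime, depth supplies over-parameterization to the ResNet (1), in an amount given exactly by a random-wall exponent. For nearly orthogonal inputs it is as efficient as width, parameter for parameter. For correlated inputs this remains true precisely down to width $L^{\gamma-1}$.

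Our results determine exponents and leave subpolynomial factors open. The converse does not restrict training that travels far from initialization. It would be interesting to know whether such training can make use of the sites that no sample switches off initially.

## A Useful Lemmas

We use the following standard facts. Here $B$ is a standard Gaussian vector or a Brownian motion, and $E$ is a measurable set.

**(G1) Shifts.** If $h$ has Cameron–Martin norm $\|h\|$ and $0<\delta<1$, then
$$\mathbb P(B+h\in E)\le e^{\|h\|^2/(2\delta)}\,\mathbb P(B\in E)^{1-\delta}.$$
This is Hölder's inequality applied to the Cameron–Martin density.

**(G2) Hypercontractivity** (Nelson, 1973). If $B,B'$ have correlation $\sigma$, then $\mathbb P(B,B'\in E)\le\mathbb P(B\in E)^{2/(1+|\sigma|)}$.

**(G3) Reverse hypercontractivity** (Borell, 1982). If $S=\sqrt\rho Z+\sqrt{1-\rho}B$, with $Z$ an independent copy of $B$, and $0<q\le1$, then
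$$\mathbb E\big[\mathbb P(S\in E\mid Z)^q\big]\ge\mathbb P(S\in E)^{q/(1-\rho+\rho q)}.$$

**(G4) Martingales.** Consider a martingale starting at zero with conditionally Gaussian increments. The probability that it ever exceeds $\lambda$ in absolute value, while its conditional variances sum to at most $V$, is at most $2e^{-\lambda^2/(2V)}$.

**(G5) Hanson–Wright.** For a fixed matrix $Q$ and $t\ge1$, we have $|B^TQB-\operatorname{tr}Q|\le t\|Q\|_F$ except with probability $2e^{-ct}$.

For standard Gaussians $X,X'$ with correlation $\sigma$, the characteristic function gives
$$|\mathbb E\cos(\ell X)\cos(\ell X')|,\ |\mathbb E\sin(\ell X)\sin(\ell X')|\le e^{-\ell^2(1-|\sigma|)}.\tag{6}$$
Integration by parts gives
$$\mathbb E[\sin(\ell X)\mathbf 1_{X\ge0}]\sim\frac1{\sqrt{2\pi}\,\ell},\qquad-\mathbb E[\cos(\ell X)\phi(X)]\sim\frac1{\sqrt{2\pi}\,\ell^2}.\tag{7}$$
These oscillating functions thus decorrelate different samples while remaining correlated with the ReLU and its derivative.

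**Lemma 5.** Let unit vectors $a_1,a_2$ and a matrix $Q$ be independent of $(W_L,b)$. For functions with $|\sigma_i|\le1$, put
$$U_i=\sqrt{2/m}\sum_kb_k\,\sigma_i(\langle\omega_{L,k},a_i\rangle)\,\omega_{L,k}.$$
Let $X_1,X_2$ be standard Gaussians with correlation $\langle a_1,a_2\rangle$. Then w.o.p.
$$\big|U_1^TQU_2-4\,\mathbb E[\sigma_1(X_1)\sigma_2(X_2)]\operatorname{tr}Q\big|\lesssim\|Q\|_F.$$

*Proof.* Let $\Pi$ project onto the span of $a_1,a_2$. Given $W_L$, the vector $\Pi U_i$ is Gaussian, with total variance $O(1)$ w.o.p. So $\|\Pi U_i\|\lesssim1$ w.o.p.

Now condition on $b$ and all $\Pi\omega_{L,k}$. The vectors $\Pi^\perp U_i$ are jointly centered Gaussian with covariances $\hat c_{ii'}\Pi^\perp$. By Bernstein's inequality, w.o.p. $\hat c_{ii'}$ is within $\ell/\sqrt m$ of $4\mathbb E[\sigma_i(X_i)\sigma_{i'}(X_{i'})]$. Apply (G5) to the quadratic term and Gaussian tails to the cross terms. This gives
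$$|U_1^TQU_2-\hat c_{12}\operatorname{tr}(\Pi^\perp Q)|\lesssim\|Q\|_F.$$
Conclude using $|\operatorname{tr}(\Pi Q)|\le\sqrt2\|Q\|_F$ and $|\operatorname{tr}Q|\le\sqrt m\|Q\|_F$. ∎

Taking $U_1=U_2$ and $Q=vv^T$ gives $|\langle U_1,v\rangle|\lesssim\|v\|$ w.o.p. The vector $u_{L-1}$ has this form, with $\sigma_1(t)=\mathbf 1_{t\ge0}$.

## B Forward and Backward Process at Initialization

Throughout this appendix we condition on $(A,x)$ when applying martingale bounds. Recall that $\tau^2L=O(\ell^{-2})$.

**Lemma 6.** Let $\iota_0,\dots,\iota_{L-2}$ and $y_0$ be fixed vectors, with $\|y_0\|\le1$. Let $D'_t$ be contractions determined by $W_1,\dots,W_t$, and set
$$y_t=D'_t\big(y_{t-1}+\tau W_t(y_{t-1}+\iota_{t-1})\big),\qquad 1\le t<L.\tag{8}$$
If $V=2\tau^2\sum_t(1+\|\iota_t\|^2)\le1/4$, then $\max_t\|y_t\|\le4$ except with probability $2e^{-m/(8V)}$.

*Proof.* Put $Y_t=1+\|y_t\|^2$ and $V_t=2\tau^2(1+\|\iota_{t-1}\|^2)$. Given the past, $\tau W_t(y_{t-1}+\iota_{t-1})$ is isotropic Gaussian with coordinate variance at most $V_tY_{t-1}/m$. Expand the square and use $\log(1+x)\le x$. This bounds $\log(Y_t/Y_{t-1})$ by the sum of two terms:

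- a conditionally centered Gaussian of variance at most $4V_t/m$;
- $V_t\chi^2_{m,t}/m$, where the $\chi^2_{m,t}$ are independent chi-squared variables with $m$ degrees of freedom.

The partial sums of the first terms exceed $1$ with probability at most $e^{-m/(8V)}$. The same bound holds for the second terms, by Chernoff's inequality with parameter $m/(4V)$. Otherwise $Y_t\le2e^2$ for all $t$. ∎

Put $\Phi_{t,l}=D_tM_t\cdots D_{l+1}M_{l+1}$. Lemma 6 with $\iota=0$ and a $1/2$-net gives, w.o.p.,
$$\|\Phi_{t,l}\|\le8\qquad(0\le l\le t<L).\tag{9}$$
Since $\phi(h_0)=h_0$, the difference $h_t-h_0$ solves (8) with $\iota_t=h_0$ and diagonal $0\preceq D'_t\preceq I$. Also $\|h_0\|=1+O(1/\ell)$ w.o.p. Rescaling (8) by a small multiple of $\ell$ gives, w.o.p.,
$$\|h_t-h_0\|=O(1/\ell)\qquad(t<L).\tag{10}$$

Let $\tilde S_{l,j}=\sum_{t\le l}\langle\omega_{t,j},h_{t-1}\rangle$ and $\tau'=\tau\sqrt{2/m}$. Induction gives the formula of Lindley (1952):
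$$g_{l,j}=\max\Big\{h_{0,j}+\tau'\tilde S_{l,j},\ \max_{1\le t<l}\tau'(\tilde S_{l,j}-\tilde S_{t,j})\Big\}.\tag{11}$$
Combining it with (G4), w.o.p. every site satisfies
$$|h_{l,j}-h_{0,j}|\le C\ell^{3/4}\tau\sqrt{l/m},\qquad|g_{l,j}|\,\mathbf 1\{g_{l,j}<0\}\lesssim\tau/\sqrt m.\tag{12}$$
The second bound uses $g_{l,j}\ge\tau(W_lh_{l-1})_j$.

*Proof of Lemma 2.* Assumption 2 and Bernstein's inequality give $\langle h_0(x),h_0(x')\rangle=\rho+O(1/\ell)$ w.o.p. This inner product has bounded second moment. By Cauchy–Schwarz and Markov's inequality, the estimate therefore persists w.o.p. after averaging over $x'$, or over both inputs. It follows that w.o.p.
$$\|h_0(x)-\sqrt\rho\,\bar e-\sqrt{1-\rho}\,z(x)\|=O(1/\ell),\qquad\langle z(x),z(x')\rangle=O(1/\ell).\tag{13}$$
By (10) and (13), the increments of $\tilde S-S$ have conditional variance $O(\ell^{-2})$. By (G4), w.o.p. the increments of $\tilde S$ and $S$ over any interval of length $t$ differ by less than $\ell^{-1/4}\sqrt t$.

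By (11), an off site $(l,j)$ has $\tilde S_{t,j}>\tilde S_{l,j}$ for all $0\le t<l$. The converse holds if $h_{0,j}=0$. After an off site, the next one occurs when $\tilde S_{\cdot,j}$ first falls below $\tilde S_{l,j}$. This proves both implications. ∎

For $s=(l,j)$ put $v_s=\Phi_{L-1,l}e_j$, so that $u_{l,j}=\langle u_{L-1},v_s\rangle$. Define $\mu(r)=\tau\sqrt r$ for finite $r$, and $\mu(\infty)=1$.

**Lemma 7.** W.o.p., $\|v_s\|\approx\mu(r_s)$ for all sites. Moreover, for every set of sites with distinct neurons, the matrix with columns $\bar v_s=v_s/\|v_s\|$ has operator norm $\lesssim1$.

*Proof.* For deterministic $(l,j,r)$, let $\iota_t=e_j\mathbf 1\{l\le t<l+r\}$. Solve (8) with $y_0=0$ and the actual gates $D'_t=D_t$. If $r=r_s$, then $D_t\iota_{t-1}=\iota_t$ for $t>l$. Consequently
$$v_s=\iota_{L-1}+y_{L-1}.$$
By Lemma 6 after rescaling, w.o.p. $\max_t\|y_t\|\le16\tau\sqrt{r\wedge L}$ for all $(l,j,r)$. This gives the upper bound on $\|v_s\|$. It also gives the lower bound when $r_s=\infty$.

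For finite $r$, let $\Pi$ project onto the coordinates with $h_{0,i}\ge m^{-1/2}$. W.o.p. there are at least $m/10$ of them, and by (12) they are never off. Thus
$$\Pi y_{L-1}=\tau\sum_{t=l+1}^{l+r}\Pi W_te_j+\tau\sum_t\Pi W_ty_{t-1}.$$
The first sum is Gaussian, with norm at least $c\tau\sqrt r$ w.o.p. Applying (G4) to each coordinate bounds the norm of the second by $O(\ell^{-1/4}\tau\sqrt r)$. This gives the lower bound.

For the last claim, fix pairs $(l_j,r_j)_{j\in[m]}$ and a unit vector $\lambda$. Use
$$\iota_t=\sum_j\frac{\lambda_j}{\mu(r_j)}\,e_j\mathbf 1\{l_j\le t<l_j+r_j\}.$$
Then $\tau^2\sum_t\|\iota_t\|^2\le1$. Rescaling by $1/\ell$ in Lemma 6 gives $\|y_{L-1}\|\le4\ell$, except with probability $2e^{-cm\ell^2}$. This allows a union bound over the at most $L^{2m}$ choices of pairs and a $1/2$-net of size $5^m$. The solution is linear in $\lambda$. Hence the matrix with columns $v_s/\mu(r_s)$ has norm at most $1+8\ell$, and the lower bounds on $\|v_s\|$ finish the proof. ∎

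## C The Random Wall

*Proof of Proposition 1.* We have $\mathbb EP_R=\Theta(R^{-1/2})$. Jensen's inequality and (G3) therefore place every limit point of $-\log\mathbb E[P_R^q]/\log R$ in
$$\Big[\frac q2,\ \frac{q}{2(1-\rho+\rho q)}\Big].\tag{14}$$

For an integer $d\ge2$, define
$$\varpi=\mathbb P\big(S>-1\text{ on }[0,d-1],\ S_{d-1}\ge\sqrt d\mid Z\big),\qquad\xi_d(q)=-\log_d\mathbb E\varpi^q.$$
Adding a linear function of Cameron–Martin norm $O(1)$ to $B$ enforces the endpoint condition. So (G1) gives, for every $\delta>0$,
$$c_\delta P_{d-1}^{1+\delta}\le\varpi\le P_{d-1}.\tag{15}$$

Impose the event defining $\varpi$ on the increments of $S$ in each window $[d^i-1,d^{i+1}-1]$, rescaling time by $d^i$ and space by $d^{i/2}$. By induction, $1+S$ stays positive and is at least $d^{i/2}$ at the start of window $i$. Thus
$$P_{d^k-1}\ge\varpi_0\cdots\varpi_{k-1},\tag{16}$$
where the $\varpi_i$ are independent copies of $\varpi$. Each is determined by the increments of $Z$ in its window.

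By (16) and monotonicity in $R$, the upper limit defining $\xi(q)$ is at most $\xi_d(q)$ for every $d$. By (15) and Jensen's inequality,
$$\xi_d(q)\le-(1+\delta)\log_d\mathbb E[P_{d-1}^q]+O_\delta(1/\log d).$$
Hence the limit exists, $\xi_d\ge\xi$, and $\xi_d\to\xi$. Concavity and monotonicity pass to the limit, and (14) gives continuity at the endpoints. The convergence is uniform on $[0,1]$, because the functions are monotone and the limit is continuous. The interval (14) also gives $1/2\le\gamma\le1/(2(1-\rho))$.

For the remaining bound, let $I=\int_1^R\max\{-Z_t,0\}\,t^{-3/2}dt$. Its mean is $\log R/\sqrt{2\pi}$. For any fixed function $0\le w\le1$,
$$\operatorname{Var}\int_1^Rw_tB_t\,t^{-3/2}dt\le4\log R.$$
The variable $I$ is a supremum of such integrals of $-Z$. Gaussian concentration therefore gives $\mathbb P(I<c\log R)\le R^{-c'}$, with $c'>0$, for each $c<1/\sqrt{2\pi}$.

Take $w_t=\mathbf 1\{Z_t<0\}$. The event $S>-1$ forces $\sqrt{1-\rho}\int w_tB_tt^{-3/2}dt\ge\sqrt\rho\,I-2$. A Gaussian tail bound conditional on $Z$ yields
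$$\xi(q)\ge\min\Big\{c',\frac{q\rho c^2}{8(1-\rho)}\Big\}.$$
Divide by $q$, let $q\downarrow0$, and then let $c\uparrow1/\sqrt{2\pi}$. ∎

*Proof of Lemma 3.* Embed the walks in Brownian motions. The linear interpolation of $\ell^{-1/4}\sqrt t$ at the integers up to $L$ has squared Cameron–Martin norm $O(\sqrt\ell)$. The same holds after adding $\min\{t,1\}$. By (G1) with $\delta=\ell^{-1/4}$, probabilities $P,P'$ of events related by such shifts satisfy $P\lesssim(P')^{1-o(1)}$.

If $S>0$ at the integers in $[1,r)$, then $S>-\ell$ on $[0,r]$, unless $S$ oscillates by $\ell$ in some unit interval. The exception has superpolynomially small probability. By scaling, the conditional probability that $S>-\ell$ on $[0,r]$ has the law of $P_{r/\ell^2}$. With the shift bound and Jensen's inequality, this proves $\mathbb E[p^+(r)^q]\lesssim r^{-\xi(q)}$. The shift bound also gives
$$p^-(r)\gtrsim P_r^{1+o(1)}.\tag{17}$$

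Now fix $d$, $q\in(0,1)$ and $\delta>0$. Put $a_d=\xi_d'(q)$ and $k=\lceil\log_d(L+1)\rceil$. Let $\mathcal H_j$ be the event that every sum of consecutive terms of the sequence
$$(-\log_d\varpi_i-a_d)_{j\le i<k}$$
has absolute value at most $k^{2/3}$.

Tilt the law of each $\varpi_i$ by $\varpi_i^q$. The terms then have mean zero and finite variance. By Kolmogorov's inequality, $\mathcal H_0$ has tilted probability $1-o(1)$, and $\mathcal H_0\subset\mathcal H_j$. Undoing the tilt gives
$$\mathbb P(\mathcal H_j)\approx(L/d^j)^{qa_d-\xi_d(q)}.$$
On $\mathcal H_0$, (16) and (17) give $p^-(r)\gtrsim r^{-a_d}$ for all $r\le L$.

For the upper bound, $p^+(d^j)$ is independent of $\mathcal H_j$. Markov's inequality gives, for $d^j\le L$,
$$\mathbb P\big(\mathcal H_0,\ p^+(d^j)>L^\delta d^{-ja_d}\big)\lesssim L^{-q\delta+\xi_d(q)-\xi(q)}\,\mathbb P(\mathcal H_0).$$
Suppose $\xi_d(q)-\xi(q)<q\delta$. Summing over $j$ and using monotonicity in $r$, we find that
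$$L^{-2\delta}r^{-a_d}\le p^-(r)\le p^+(r)\le L^{2\delta}r^{-a_d}\qquad(r\le L)\tag{18}$$
has probability $\gtrsim L^{qa_d-\xi_d(q)}$.

For part 1, concavity places $a_d$ between $(\xi_d(2q)-\xi_d(q))/q$ and $\xi_d(q)/q$. Take $q$ small and then $d$ large. This makes $a_d$ arbitrarily close to $\gamma$, and $qa_d-\xi_d(q)$ arbitrarily close to $0$.

For part 2, write $\kappa=\kappa(\beta')$. Here $\kappa<1+\beta'$. Let $q=q_d$ minimize $(1+\beta'-\xi_d(q))/(1-q)$. By uniform convergence, $q_d$ stays in a compact subset of $(0,1)$ and the minimum tends to $\kappa$. The first-order condition says that the minimum equals $a_d$. Hence $a_d\to\kappa$ and
$$q_da_d-\xi_d(q_d)=a_d-1-\beta'\to\kappa-1-\beta'.$$

In both cases $\delta$ is arbitrary. A diagonal choice in (18) gives $\delta_L$ and the lower bounds, which also hold for initial segments of the walk. The upper bound in part 2 is Markov's inequality at a minimizer $q$ of (3), where $q\kappa-\xi(q)=\kappa-1-\beta'$. ∎

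## D Construction of Test Vectors and Proof of Lemma 4

### D.1 Choice of Coordinates

Put $\kappa=\kappa(\beta')$, $a=\min\{\gamma,\kappa\}$ and $L'=\lfloor L/\ell^4\rfloor$. If $\gamma\le1+\beta'$, then $\kappa=1+\beta'$ and $a=\gamma$. Otherwise $a=\kappa$.

A site $(l,j)$ has a backward walk $(Z_{l-t,j}-Z_{l,j})_{t\le l}$ and an independent forward walk $(Z_{l+t,j}-Z_{l,j})_{t<L-l}$. Call the site *selected* if $L'\le l\le2L'$, its backward walk is $a$-regular, and its forward walk is $\gamma$-regular.

By Lemma 3, each site in this range is selected with probability $\approx N/(m'L)$. A group therefore has $\approx N$ selected sites in expectation. At a selected site,
$$\mathbb P(E_s^\pm(r)\mid Z)\approx w(r):=L^{-a}(r\wedge L)^{-\gamma}.\tag{19}$$

For a group $\mathcal J$, let $\mathcal K_l$ be the set of $k\in\mathcal J$ whose backward walk at $(l,k)$ is $\gamma$-regular. By Chernoff's inequality, w.o.p. $|\mathcal K_l|\gtrsim m'$ for $L'\le l\le2L'$. Define
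$$\psi_{\mathcal J}=\big((\Psi_l)_{jk}:\ j\in\mathcal J,\ (l,j)\text{ selected},\ k\in\mathcal K_l\big).$$

Let $\mathcal R$ be the set of $r\in\{1,\dots,L-1\}\cup\{\infty\}$ with $Nw(r)\ge1$. Either it contains all these values, or it consists of the integers up to $r_0=L^{(\kappa-a)/\gamma}$, where the exponent lies in $[0,1)$. Let $r_*$ be the largest maximizer of $\mu(r)^2w(r)$ on $\mathcal R$, and put
$$N_*=Nw(r_*)\ge1,\qquad H=\sqrt{N_*}\,\mu(r_*)\ge\tau.$$
If $\gamma\le1$, then $\mu^2w$ is nondecreasing, so $r_*=\max\mathcal R$.

### D.2 Many Groups Are Successful

A *signal* is a selected site at which $E_s^-(r_*)$ holds. Call a group *successful* for $x$ if the following two conditions hold. The factors $L^{o(1)}$ in them are fixed in the proof of Lemma 8.

**(S1)** At least $N_*L^{-o(1)}$ of its neurons have both $h_{0,j}=0$ and a signal.

**(S2)** Summing over its selected sites $s=(l,j)$,
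$$\sum_s\Big[\max_r\mu(r)^2\mathbf 1_{E_s^+(r)}+\frac{\tau^2}m\sum_{k\in\mathcal K_l}\mathbf 1_{E^+_{(l,k)}(1)}\Big]\lesssim H^2,$$
where $r$ ranges over $\{1,\dots,L-1\}\cup\{\infty\}$.

**Lemma 8.** W.o.p., at least $GL^{-o(1)}$ groups are successful.

*Proof.* Condition on $(A,x)$. W.o.p. every group has at least $m'/3$ neurons with $h_{0,j}=0$. Success depends only on the walks of the group's own neurons, so the groups are independent. By Chernoff's inequality, it suffices to show that each succeeds with probability $\gtrsim1$.

Let $T_j$ be the number of signals of neuron $j$. By (19), $\mathbb ET_j\approx N_*/m'$. We claim that $\mathbb ET_j^2\lesssim\mathbb ET_j$. If $r_*=\infty$, this holds because $T_j\le1$.

Suppose $r_*$ is finite. Two signals at layers $l<l'$ require $t=l'-l-r_*+1\ge1$. Given $Z$, three events involve disjoint increments: the signal at $l$, the backward condition at $l'$ over $t-1$ steps, and the forward condition at $l'$. When both sites are selected, their probabilities are respectively $\lesssim w(r_*)$, $\lesssim\min\{p^+(t),t^{-a}\}$ and $\lesssim r_*^{-\gamma}$. Here $p^+(t)$ is computed from the backward walk at $l'$, and it is independent of the backward walk at $l$. Averaging over $Z$ gives
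$$\mathbb E[T_j(T_j-1)]\lesssim\mathbb ET_j\cdot r_*^{-\gamma}\sum_{t\le L}\mathbb E\min\{p^+(t),t^{-a}\}.$$
The factor multiplying $\mathbb ET_j$ is $\lesssim1$ in each of three cases.

- If $\gamma\le1$, then $r_*=\lfloor r_0\rfloor$. The factor is $\lesssim r_0^{-\gamma}L^{1-\gamma}=L^{-\beta'}$.
- If $1<\gamma\le1+\beta'$, then $a=\gamma$ and $\sum t^{-a}$ converges.
- If $\gamma>1+\beta'$, take the minimizer $q$ defining $\kappa$. Lemma 3 bounds the summand by $\mathbb E[p^+(t)^q]\,t^{-\kappa(1-q)}\lesssim t^{-1-\beta'}$.

Thus $\mathbb P(T_j>0)\gtrsim N_*/m'$. The count in (S1) is binomial with mean $\gtrsim N_*\ge1$. By the Paley–Zygmund inequality, it exceeds half its mean with probability $\gtrsim1$.

For (S2), the second terms have total expectation $\lesssim N\tau^2L^{-\gamma}\le N\mu(1)^2w(1)\le H^2$. Bound the maximum in the first terms by twice the sum over dyadic $r$ and $r=\infty$. Each such $r\in\mathcal R$ contributes $\lesssim N\mu(r)^2w(r)\le H^2$ in expectation.

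If $\infty\notin\mathcal R$, fix a small $\delta>0$. The probability that some selected site satisfies $E_s^+(r_0L^\delta)$ is $\lesssim L^{-\gamma\delta}$. The values $r_0<r\le r_0L^\delta$ contribute $\lesssim L^\delta H^2$ in expectation.

In either case, the sum in (S2) is at most $L^{2\delta}H^2$ except with probability $\lesssim L^{-\delta}+L^{-\gamma\delta}$. This is negligible compared with the probability of (S1). Letting $\delta\to0$ slowly completes the proof. ∎

### D.3 The Test Vectors

Put $X_k=\sqrt{m/2}\,(Ax)_k$. Let $\chi_l$ have coordinates $-\cos(\ell X_k)/\sqrt{m'}$ for $k\in\mathcal K_l$, and zero elsewhere. The sets $\mathcal K_l$ depend only on $Z$, which is independent of $(A,x,x')$. We may therefore apply Bernstein's inequality to the rows of $A$. With (6) and (7), it gives w.o.p.
$$\langle\chi_l(x),h_l(x)\rangle\gtrsim G^{-1/2},\qquad|\langle\chi_l(x),\chi_l(x')\rangle|\lesssim(m')^{-1/2}.\tag{20}$$
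In the first bound we replaced $h_0$ by $h_l$. This is valid because (12) gives $\|h_l-h_0\|_\infty=o(\ell^{-2}m^{-1/2})$ for $l\le2L'$.

Let $\tilde u$ be the vector $U_1$ of Lemma 5, with $\sigma_1(t)=\sin(\ell t)$ and $a_1=h_{L-1}/\|h_{L-1}\|$. For a successful group, let $\Sigma$ consist of the first signal of each neuron counted in (S1). Define
$$(\zeta_{\mathcal J})_{s,k}=|\Sigma|^{-1/2}\,\mathbf 1\{s\in\Sigma\}\,\langle\tilde u,\bar v_s\rangle\,\chi_{l,k},\qquad s=(l,j).$$
For other groups put $\zeta_{\mathcal J}=0$. The normalization of a zero vector is taken to be zero.

*Proof of Lemma 4(1).* Consider a successful group. Lemma 5 gives $\|\zeta_{\mathcal J}\|\lesssim1$. Lemmas 5 and 7 give $|u_{l,j}|\lesssim\mu(r_s)\le1$. Combining this with Lemmas 1 and 2, (12) and (S2) gives $\|\psi_{\mathcal J}\|\lesssim H$.

By Lemma 2, each $s\in\Sigma$ is off and has $r_s\ge r_*$. Lemma 1 therefore gives
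$$\langle\zeta_{\mathcal J},\psi_{\mathcal J}\rangle=\tilde u^TQ_{\mathcal J}u_{L-1},\qquad Q_{\mathcal J}=|\Sigma|^{-1/2}\sum_{s\in\Sigma}\|v_s\|\langle\chi_l,h_l\rangle\,\bar v_s\bar v_s^T.$$
By (S1), (20) and Lemma 7, all coefficients are positive and $\operatorname{tr}Q_{\mathcal J}\gtrsim H/\sqrt G$.

Let $Q=\sum Q_{\mathcal J}/\operatorname{tr}Q_{\mathcal J}$, summed over the successful groups. Lemma 8 gives $\operatorname{tr}Q\approx G$. The matrix $Q$ is a combination of the $\bar v_s\bar v_s^T$, with coefficients in $[0,1]$ and distinct neurons. Lemma 7 gives $\|Q\|\lesssim1$, and hence $\|Q\|_F\lesssim\sqrt G$.

All these matrices are independent of $(W_L,b)$. Lemma 5 and (7) give $\tilde u^TQu_{L-1}\gtrsim G$. The same lemma bounds the contribution of each group by $L^{o(1)}$. So at least $GL^{-o(1)}$ groups contribute at least $L^{-o(1)}$ each. These groups have $\langle\zeta_{\mathcal J},\psi_{\mathcal J}\rangle\gtrsim H/\sqrt G$. ∎

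*Proof of Lemma 4(2).* Primes denote quantities for $x'$. If the group is successful for both inputs, then $\langle\zeta_{\mathcal J},\zeta'_{\mathcal J}\rangle=\tilde u^TQ\tilde u'$, where now
$$Q=(|\Sigma||\Sigma'|)^{-1/2}\sum_{s\in\Sigma\cap\Sigma'}\langle\chi_l,\chi'_l\rangle\,\bar v_s\bar v_s'^T.$$
Let $C_{\mathcal J}$ count the sites of the group that are signals for both inputs. By (S1), (20) and Lemma 7, $\|Q\|_F^2\lesssim C_{\mathcal J}/(m'N_*^2)$.

By (10) and (13), the two vectors $h_{L-1}$ have correlation $\rho+o(1)$. So (6) makes the trace term in Lemma 5 negligible. Thus w.o.p., for all groups,
$$\langle\zeta_{\mathcal J},\zeta'_{\mathcal J}\rangle^2\lesssim\frac{C_{\mathcal J}}{m'N_*^2}.\tag{21}$$

Condition on $(A,x,x')$ satisfying (13). The counts $C_{\mathcal J}$ are then independent. The walks $B,B'$ are independent of $Z$ and have correlation $O(1/\ell)$. By (G2) and (19), each count has mean $\lesssim Nw(r_*)^2=N_*^2/N$. Multiplying (21) over $K$ groups and taking expectations gives the claim.

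The exceptional events contribute a superpolynomially small amount. Indeed, $\|\zeta_{\mathcal J}\|\le\|\tilde u\|$ always holds, and every fixed moment of $\|\tilde u\|$ is polynomial in $L$. ∎

## E Convergence of Gradient Descent

We prove Theorem 1(2) by the usual lazy-training argument (Chizat et al., 2019; Oymak and Soltanolkotabi, 2019). Write $\mathbf J(W)$ for the Jacobian at $W$.

**Lemma 9.** There is a constant $C_1$ such that, with probability $1-o(1)$, the following hold in the ball of radius $L^{-C_1}$ around $W^{(0)}$:

- no gate of any sample changes;
- $\mathbf J(W)$ is $L^{C_1}$-Lipschitz;
- $\|\mathbf J(W)\|^2\le C_1nm$.

*Proof.* Freeze the gates at their initial values. In the unit ball, $\tau\sum_{l<L}\|W_l-W_l^{(0)}\|\le\tau\sqrt L\le1$. Expanding the perturbed products and using (9) bounds each of them by $8e^8$. Also $\|W_L\|=O(1)$ and $\|b\|^2=O(m)$ w.o.p. Hence the frozen gradients have squared norm $O(m)$. The frozen gradients and pre-activations are Lipschitz, with constants polynomial in $L$.

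Each initial pre-activation is conditionally Gaussian, with standard deviation at least $c\tau/\sqrt m$ w.o.p. With probability $1-o(1)$, all $nmL$ of them therefore exceed a fixed negative power of $L$ in absolute value. In a ball of polynomially small radius, the frozen network thus equals the true one. ∎

Let $\lambda=\lambda_{\min}(\mathbf J\mathbf J^T)$, which is at least $L^{-O(1)}$ by Theorem 1(1). Shrink the ball, keeping its radius at least $L^{-O(1)}$, so that $\|\mathbf J(W)-\mathbf J\|\le\sqrt\lambda/8$ throughout it.

Let $\mathbf r_t$ be the residual vector at step $t$, let $\mathbf J_t=\mathbf J(W^{(t)})$, and put $\eta'=\eta\alpha^2=1/(Cnm)$. If step $t$ stays in the ball, then
$$\mathbf r_{t+1}=\mathbf r_t-\eta'\bar{\mathbf J}_t\mathbf J_t^T\mathbf r_t,$$
where $\bar{\mathbf J}_t$ is the average Jacobian along the step. We have $\|\mathbf J_t^T\mathbf r_t\|\ge\frac78\sqrt\lambda\|\mathbf r_t\|$ and $\|\bar{\mathbf J}_t-\mathbf J_t\|\le\sqrt\lambda/4$. Therefore $\langle\mathbf r_t,\bar{\mathbf J}_t\mathbf J_t^T\mathbf r_t\rangle\ge\frac57\|\mathbf J_t^T\mathbf r_t\|^2$. For $C\ge3C_1$,
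$$\|\mathbf r_{t+1}\|^2\le\|\mathbf r_t\|^2-\eta'\|\mathbf J_t^T\mathbf r_t\|^2\le(1-\eta'\lambda/2)\|\mathbf r_t\|^2.$$

Step $t$ has length at most $\alpha^{-1}\eta'\|\mathbf J_t\|\|\mathbf r_t\|$, and $\|\mathbf r_0\|^2\le n$. Suppose the contraction holds before step $t$. Then the total length up to and including step $t$ is at most $L^{O(1)}/\alpha$, uniformly in $t$. For large $C$ and $\alpha\ge L^C$, this is less than $\alpha^{-2/3}$, which is less than the radius. So the contraction holds for all $t$ by induction.

The loss is at most $\varepsilon$ after $O(nm\lambda^{-1}\log(n/\varepsilon))$ steps. Theorem 1(1) gives the stated count. ∎

## F Tightness of the Threshold and Proof of Theorem 2

Let $n_s$ be the number of samples for which site $s$ is off. By (4), the matrix with rows $(\Psi_l(x_i))_{l<L}$ is a sum of one matrix for each site. The matrix for $s=(l,j)$ has at most $n_s$ nonzero rows. It has at most $2m$ nonzero columns, corresponding to row $j$ and column $j$ of $\Psi_l$. Lemma 1 therefore gives
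$$\operatorname{rank}\mathbf J\le m^2+\sum_s\min\{2m,n_s\}.\tag{22}$$

By Lemma 2, w.o.p. $n_s$ is at most the number of samples satisfying $E_s^+(1)$. Given $Z$, this number has mean $np^+(l+1)$, computed from the backward walk at $s$. Now use $\min\{2m,k\}\le(2m)^{1-q}k^q$, Jensen's inequality and Lemma 3. Since $\xi(q)\le1/2$, we get for each $q\in[0,1)$
$$\mathbb E\operatorname{rank}\mathbf J\lesssim m^2+m^{2-q}n^q\sum_{l<L}l^{-\xi(q)}\lesssim m^2+m^{2-q}n^qL^{1-\xi(q)}.$$
As $\nu>\nu^*$, some $q$ satisfies $(1-q)(\nu-\beta)>1+\beta-\xi(q)$. For that $q$, the second term is smaller than $n$ by a power of $L$. So is the first, because $\nu^*\ge2\beta+1/2$. Markov's inequality proves part 1.

Let $\Pi$ project onto the column space of $\mathbf J$. For random signs, $\mathbb E_y\|\Pi y\|^2=\operatorname{rank}\mathbf J$. Hence $\|(I-\Pi)y\|^2=(1-o(1))n$ with probability $1-o(1)$.

Suppose $\|W-W^{(0)}\|_F\le\alpha^{-2/3}$ and $\alpha\ge L^C$, with $C$ large. By Lemma 9, the vector with entries $\alpha(f(W;x_i)-f(W^{(0)};x_i))$ is within $L^{C_1}\alpha^{-1/3}\le1$ of the column space. Therefore
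$$F(W)\ge\tfrac12\big(\|(I-\Pi)y\|-1\big)^2=(1-o(1))F(W^{(0)}).\qquad∎$$
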